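# Minimax Redundancy for Lipschitz Markov Sources of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the stationary Markov sources of order $d-1$ on an interval whose joint density of $d$-tuples has Lipschitz constant $c$. For $\log n\le d\le n/2$ and $c$ bounded away from zero, the minimax per symbol redundancy of $n$ observations is shown to be of order $\log(1+c/\sqrt m)$, where $m=\log n/\log(ed/\log n)$. Its leading term is found when $c/\sqrt m\to\infty$. For fixed $c$, universal coding is possible exactly when $d=n^{o(1)}$. At $d=\log n$, Yu gave the lower bound $(\log n)^{-5}$ for fixed $c$ and a constant lower bound for $c=(\log n)^{5/2}$. The true values are of order $(\log n)^{-1/2}$ and asymptotic to $\frac54\log\log n$. For nearly uniform sources of growing order the exact constant is also obtained, with the help of a sharp mixing inequality.

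*Key Words and Phrases:* universal coding, redundancy, Markov source, growing order, maximal correlation, minimax.

*AMS subject classifications.* Primary 94A29, 62G05; secondary 60J05.

## 1. Introduction

A probability density $Q$ on real $n$-tuples can serve as a code. Apart from a term fixed by the precision of the data, the sequence $x^n$ receives $-\log Q(x^n)$ nats. If the data have density $f^n$, the average number of nats wasted is the Kullback-Leibler divergence $D(f^n\|Q)$.

**Definition** The **minimax per symbol redundancy** of a class of sources is $R=\inf_Q\sup_f n^{-1}D(f^n\|Q)$. A sequence of classes, one for each $n$, admits **universal coding** if $R\to0$.

For regular parametric classes $R$ is of order $n^{-1}\log n$ (Rissanen, 1986; Clarke and Barron, 1990). For smooth iid classes it is a power of $n$ determined by metric entropy (Yu and Speed, 1992; Haussler and Opper, 1997; Yang and Barron, 1999). Ergodic sources, and even B-processes, have no universal rate (Shields, 1993; Shields and Weiss, 1995).

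Yu (1992) proposed to explain this loss of a rate by letting the order of a smooth Markov source grow with $n$. For sources whose density of $d$-tuples is $c$-Lipschitz, she gave a lower bound of about $c^2(32d)^{-1}n^{-2/(d+2)}$ and conjectured that the rate is optimal. At $d=\log n$ she obtained the two bounds quoted in the abstract. She then asked which growth of $c$ defines an appropriate class, and how much dependence a larger $c$ introduces. Her bounds do not locate the point at which universal coding breaks down. Later work on large Markov classes, such as Tatwawadi, Jiao and Weissman (2018), Wu, Hosseini and Santhanam (2018) and Han, Jana and Wu (2023), concerns finite alphabets.

The closest results on growing dimension involve no dependent data. Ingster and Suslina (2005) and Kühn, Mayer and Ullrich (2016) treat Sobolev classes. Hsu et al. (2021) approximate Lipschitz functions on the cube by counting lattice points. Bizeul and Klartag (2025) use random polynomials to show that Lipschitz regression on the cube has squared risk of order $\log d/\log n$ when $d^5\le n\le\exp(\kappa\sqrt d\log d)$, a range which excludes $d=\log n$. Our upper bounds start from the same Fourier truncation, and our lower bounds also use random functions. For a Markov source these functions must in addition respect stationarity and positivity, and they are observed on overlapping windows whose law they themselves control.

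This paper locates the breakdown and finds the redundancy on both sides of it. Section 2 constructs two random subclasses of Yu's class. Section 3 proves that, for $\log n\le d\le n/2$ and $c$ bounded away from zero,
$$R\asymp\log(1+c/\sqrt m),\qquad m=\frac{\log n}{\log(ed/\log n)},$$
and finds the leading term of $R$ when $c/\sqrt m\to\infty$ (Theorem 1). Smoothness thus permits universal coding at every order $n^{o(1)}$, although a binary source of order $\log_2n$ already has $n$ parameters. Section 4 finds the exact constant for nearly uniform sources (Theorem 2), and extends the threshold to orders that grow more slowly than $\log n$. Section 5 returns to Yu's questions.

## 2. The Lipschitz Markov Class and Two Gaussian Subclasses

Let $J=[-1/2,1/2]$ and $d\ge2$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the $L^2$ norm, and $[z]_M=\max(-M,\min(z,M))$. We write $n'=n-d+1$. The letters $C,\kappa$ denote positive constants that may change from line to line.

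The class $\mathcal M_d(c)$ consists of the probability densities $f$ on $J^d$ with $|f(x)-f(x')|\le c|x-x'|$ whose first and last $(d-1)$-dimensional marginals agree. Each $f$ generates a stationary Markov source $(X_t)_{t\in\mathbb Z}$ of order $d-1$. No positivity or mixing is assumed. Let $R=R(n,d,c)$ be the minimax per symbol redundancy of this class, and $R^\varrho$ that of the subclass with $|f-1|\le\varrho$. The subclasses used for lower bounds are built in four steps.

1. **Gaussian waves**

Let $\Phi$ be a smooth map from $J^d$ to the unit sphere of a Euclidean space. Let $\theta$ be a standard Gaussian vector in that space, and put $p_\theta(y)=\langle\theta,\Phi(y)\rangle$. For $\Lambda,K\ge1$, call $\Phi$ *$(\Lambda,K)$-regular* if, for all unit vectors $u,w$,
$$|\partial_u\Phi|^2\le K\Lambda/d,\qquad|\partial_u\partial_w\Phi|^2\le K(\Lambda/d+\Lambda^2/d^2).$$
By Leibniz's rule, a tensor product of two such maps is $(\Lambda,16K^2)$-regular.

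We use two examples. First let $a(y)=d^{-1/2}(\cos2\pi y_i,\sin2\pi y_i)_{i\le d}$. Then $\langle a(y),a(z)\rangle^k=E\cos2\pi\langle W,y-z\rangle$, where $W$ is simple random walk on $\mathbb Z^d$ after $k$ steps. Since $E\langle W,u\rangle^2=k/d$ and $E\langle W,u\rangle^4\le k/d+3k^2/d^2$, the map $a^{\otimes k}$ is $(k,K)$-regular with an absolute $K$.

Second, for a smooth curve $v$ on a unit sphere put $v^{\otimes d}(y)=v(y_1)\otimes\dots\otimes v(y_d)$. Since $v'\perp v$,
$$|\partial_uv^{\otimes d}|^2=\sum_iu_i^2|v'(y_i)|^2,\qquad|\partial_u\partial_wv^{\otimes d}|\le\sup|v''|+\sqrt2\sup|v'|^2.\tag{2.1}$$

2. **Making a wave Lipschitz**

The next lemma removes the rare large gradients of a wave. All lemmas are proved in the Appendix.

**Lemma 1** Let $\Phi$ be $(\Lambda,K)$-regular, $M\ge1$ and $L>0$. There is a jointly measurable $G_\theta(y)$, bounded by $M$ and $L$-Lipschitz in $y$, such that the probability $b(y)=P\{G_\theta(y)\ne[p_\theta(y)]_M\}$ satisfies the following.

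(i) If $L=8M\sqrt{K\Lambda}$, then $b(y)\le e^{-M^2}$ for every $y$.

(ii) Fix $K,M$ and $\eta\in(0,1)$, and let $L=(1+2\eta)\sqrt\Lambda$. If $d$ and $\Lambda$ are large, then $b(y)\le e^{-\kappa d}$ whenever $\sum_i|\partial_i\Phi(y)|^2\le(1+\eta)^2\Lambda$.

3. **Sign sources**

Let $0<\eta\le1/4$, $\chi(z)=[z/\eta]_1$ and $y=(|x_1|,x_2,\dots,x_{d-1},|x_d|)$. For $0<\delta\le1/(2M)$ put
$$f_\theta(x)=1+\delta\chi(x_1)\chi(x_d)G_\theta(y).\tag{2.2}$$
As in Yu's construction, oddness makes both $(d-1)$-dimensional marginals uniform. The Lipschitz constant is at most $\delta(L+2M/\eta)$. The dependence of such a source is controlled by its amplitude alone.

**Lemma 2** Let $f=1+g$, where $|g|\le\varrho<1$ and $g$ integrates to zero in $x_1$ and also in $x_d$. Then for $k\ge1$ the maximal correlation between $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ is at most $\varrho^{\lceil k/(d-1)\rceil}$.

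4. **Digit sources**

Let $0<\eta\le1/4$ and let $q\ge3$ be an integer. Cut $J$ into 1024 equal blocks. Call the first fraction $1-\eta$ of each block its plateau, and the rest its ramp. Let $\tau:J\to J$ be the continuous function that fixes the block endpoints, is constant on plateaus and has slope $1/\eta$ on ramps. The image $\nu$ of Lebesgue measure under $\tau$ is invariant under translation by $1/1024$ modulo 1. Hence
$$\int e^{2\pi ilz}d\nu(z)=0\qquad(0<|l|<1024).\tag{2.3}$$

Cut each plateau into $q$ equal cells, labelled by digits $j(x)\in\mathbb Z_q$, and set $j=0$ on ramps. Let $\zeta$ vanish on ramps. On each cell let it be the trapezoid which rises from 0 to 1 over the first fraction $\eta$ and falls to 0 over the last. Then $\int\zeta=(1-\eta)^2$.

Take independent waves $p_j=p_{\theta_j}$, $j\in\mathbb Z_q$. Let $G_j$ be their versions from Lemma 1(i) with $M=4\sqrt{\log q}$, and put $w_j=q^{G_j}/\sum_lq^{G_l}$. With $\theta=(\theta_j)$ and $y=(\tau(x_1),\dots,\tau(x_d))$, define
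$$h_\theta(x)=1+\zeta(x_1)\zeta(x_d)\{q\,w_{j(x_d)-j(x_1)}(y)-1\}.\tag{2.4}$$
This function is nonnegative and continuous. The perturbation integrates to zero over each plateau, in $x_1$ as well as in $x_d$. Since $|\nabla w_j|\le2L\log q$, we have $h_\theta\in\mathcal M_d(\ell(q))$, where
$$\ell(q)=C_1\eta^{-1}\{q^2+q(\log q)^{3/2}\sqrt\Lambda\}$$
and $C_1$ depends only on $K$.

The weights favour the largest wave. As the entropy of $(w_j)$ is at most $\log q$, we have $\sum_jw_jG_j\ge\max_jG_j-1$. At a given $y$, the event that some $G_j\ne p_j$ has probability at most $3q^{-7}$. By Cauchy-Schwarz, at every $y$,
$$E\sum_jw_jp_j\ge g_q:=E\max_jp_j-1-2\sqrt3\,q^{-3}\sim\sqrt{2\log q}.\tag{2.5}$$
Fix an absolute $q_0$ such that $g_q\ge\sqrt{\log q}$ for $q\ge q_0$.

## 3. Minimax Bounds on Redundancy: the Full Class

We begin with two general inequalities. A positive density $g$ on $J^d$ defines the code $g(x^d)\prod_{t>d}g(x_t|x_{t-d+1}^{t-1})$. By the chain rule, its redundancy under $f$ is at most $n'D(f\|g)$. Mixing these codes over a finite set $\mathcal G$ gives
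$$nR\le\log\#\mathcal G+n'\sup_f\min_{g\in\mathcal G}D(f\|g).\tag{3.1}$$

In the other direction, let $f_\theta$ belong to the class, with $\theta$ standard Gaussian, and let $T=T(X^n)$ be a bounded statistic with values in the space of $\theta$. If $X^n$ has any density $Q$ and is independent of $\theta$, then $\exp(\lambda\langle\theta,T\rangle-\lambda^2|T|^2/2)$ has mean one. Apply the Donsker-Varadhan inequality, as in Russo and Zou (2016), and optimize $\lambda$. This gives
$$nR\ge\frac{(E\langle\theta,T\rangle)^2}{2E|T|^2},\tag{3.2}$$
where now $X^n$ is drawn from $f_\theta$. Both inequalities also apply to $R^\varrho$.

In the rest of this section $\log n\le d\le n/2$ and $c\ge c_0>0$. Constants may depend on $c_0$, and $n$ is large in terms of $c_0$. Put
$$m=\log n/\log(ed/\log n),\qquad\varepsilon=c/\sqrt m,$$
so that $1\le m\le\log n$.

**Upper bounds.** Let $Z(\beta)=\sum_{k\ge0}e^{-\beta\pi^2k^2}$. Then
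$$Z(\beta)\le1+(4\pi\beta)^{-1/2},\qquad\log Z(\beta)\le2e^{-\beta\pi^2}\quad\text{if }\beta\pi^2\ge1.\tag{3.3}$$

**Lemma 3** Let $\beta,\Lambda>0$ and $0<\eta\le1$. The set of $u$ on $J^d$ with $\int u=0$ and $\int|\nabla u|^2\le1$ has an $L^2$ net of radius $(1+\eta)\Lambda^{-1/2}$ and log cardinality at most $C_\eta(1+\beta\Lambda)e^{\beta\Lambda}Z(\beta)^d$.

Take $\eta=1$, $\Lambda=m/3$ and $\beta\pi^2=\log(16d/\log n)$. Both $\beta\Lambda$ and $d\log Z(\beta)$ are then at most $\frac18\log n$. So $\mathcal M_d(c)$ has a net of radius $4\varepsilon$ and log cardinality at most $C\sqrt n$.

For $\varepsilon\ge1$ the radius can be reduced to $6\sqrt\varepsilon$. Indeed, $u=(f-\varepsilon)_+$ satisfies $\int|\nabla u|^2\le c^2/\varepsilon$ by Markov's inequality, while $0\le\int u\le1$ and $\|f-u\|^2\le\varepsilon$.

To pass from $L^2$ to divergence, suppose $\|f-g\|\le r$. Put $\tilde g=g_++r$ and $z=\int\tilde g\in[1,1+2r]$. Then $\int f^2/\tilde g=\int(f-\tilde g)^2/\tilde g+2-z\le1+4r$, and Jensen's inequality gives
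$$D(f\|\tilde g/z)\le2\log(1+4r).\tag{3.4}$$
Since $\varepsilon\ge c_0(\log n)^{-1/2}$, (3.1) now yields
$$R\le C\log(1+\varepsilon),\qquad R\le(n'/n)\log\varepsilon+C\quad\text{if }\varepsilon\ge1.\tag{3.5}$$

For very large $c$ the code $Q\equiv1$ gives a better bound. Let $c\ge1$ and let $\mu=\int f\,dx_d$. Averaging $f$ over an interval of length $c^{-1/2}$ in $x_d$ shows that $f\le\sqrt c\,(\mu+1)$. Hence $\int f\log(f/\mu)\le\log\int f^2/\mu\le\log(2\sqrt c)$. Poincaré's inequality gives $D(\mu\|1)\le\log\int\mu^2\le\log(1+c^2)$. Therefore
$$nR\le n'\log(2\sqrt c)+\log(1+c^2).\tag{3.6}$$

**Lower bounds.** In high dimension a Lipschitz density can vanish on a set of volume bounded away from zero, however small $c_0$ is. We place a digit source on that set. That zeros of a density can slow the rate is familiar in fixed dimension; see Birgé (1986) and Bilodeau, Foster and Roy (2020).

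With the notation of step 4, $\eta=1/4$ and $\alpha=c_0/(64\pi)$, put
$$f_0=F\Big(d^{-1/2}\sum_i\cos2\pi y_i\Big),\qquad F(z)=C_0\min\{1,(1+\alpha z)_+\}^2.$$
The sum is symmetrically distributed, so the normalizing constant $C_0$ lies in $[1,2]$. As a function of $x$, $f_0$ is exchangeable and $(c_0/2)$-Lipschitz. We use
$$f_\theta=(1-\omega)f_0+\omega h_\theta,\qquad0<\omega\le1,$$
allowing any $\eta\le1/4$ when $\omega=1$. Let $Y_t=\tau(X_t)$ and $U_t=(Y_{t-d+1},\dots,Y_t)$.

**Lemma 4** There is an absolute $K$ with the following property. Given $\kappa_0>0$ and $n$ large, there is a $(\Lambda,K)$-regular $\Phi$ with $\Lambda\le C(c_0,\kappa_0)m$ such that, whenever $\omega\ge\min(1,\kappa_0\Lambda^{-1/2})$,
$$E|\langle\Phi(U_t),\Phi(U_{t'})\rangle|\le n^{-2}\qquad(t\ne t').$$

Use this $\Phi$. Let $A=\{y:f_0=0\}$ if $\omega<1$, and $A=J^d$ if $\omega=1$. In either case $P(U_t\in A)\le\omega$. Define $T=(T_j)_{j\in\mathbb Z_q}$ by
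$$T_j=\sum_{t=d}^n1\{U_t\in A,\ j(X_t)-j(X_{t-d+1})=j\}\,\Phi(U_t).$$
Lemma 4 gives $E|T|^2\le n'\omega+1$. By stationarity,
$$E\langle\theta,T\rangle=n'E\int f_\theta(x)1_A(y)\,p_{j(x_d)-j(x_1)}(y)\,dx.$$
The terms of $f_\theta$ that do not involve $\theta$ contribute zero. In the remaining term, average over the $q$ cells of the plateau containing $x_d$ and apply (2.5). This gives $E\langle\theta,T\rangle\ge n'\omega g_qz_A$, where $z_A=\int1_A(y)\zeta(x_1)\zeta(x_d)dx$. So if $f_\theta\in\mathcal M_d(c)$ and $q\ge q_0$, then (3.2) yields
$$nR\ge\frac{(n'\omega g_qz_A)^2}{2(n'\omega+1)}.\tag{3.7}$$
If $\omega=1$, then $z_A=(1-\eta)^4$. Otherwise $z_A\ge\kappa$, by the central limit theorem for the middle $d-2$ coordinates.

To get the order of $R$, take $\eta=1/4$ and distinguish two cases.

- If $c<2\ell(q_0)$, take $q=q_0$ and $\omega=c/(2\ell(q_0))$. Then $\omega\ge\kappa_0\Lambda^{-1/2}$ with $\kappa_0$ depending only on $c_0$, and $\omega\ge\kappa\varepsilon$.
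- Otherwise take $\omega=1$ and the largest $q$ with $\ell(q)\le c$. Then $q\ge q_0$ and $(q+1)^3\ge\kappa\varepsilon$.

In both cases $f_\theta\in\mathcal M_d(c)$ and $n'\omega\ge1$. Thus (3.7) gives $R\ge\kappa\omega\log q\ge\kappa\log(1+\varepsilon)$.

To get the leading term when $\varepsilon\to\infty$, fix a small $\eta$ and take $\omega=1$ and $q=\lfloor\min(\varepsilon,\sqrt c)^{1-\eta}\rfloor$. Then $\ell(q)=o(c)$, and (3.7) gives
$$nR\ge(1+o(1))(1-\eta)^9\,n'\log\min(\varepsilon,\sqrt c).$$
Letting $\eta\to0$ and comparing with (3.5) and (3.6), we have proved

**Theorem 1** For every $c_0>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$, $\log n\le d\le n/2$ and $c\ge c_0$,
$$C^{-1}\log\Big(1+\frac c{\sqrt m}\Big)\le R(n,d,c)\le C\log\Big(1+\frac c{\sqrt m}\Big).$$
If moreover $n\to\infty$ and $c/\sqrt m\to\infty$, then
$$R(n,d,c)\sim\Big(1-\frac dn\Big)\min\Big\{\log\frac c{\sqrt m},\ \frac12\log c\Big\}.\qquad\square$$

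## 4. Minimax Bounds on Redundancy: the Nearly Uniform Case

The exact constant comes from a one-dimensional variational problem. Let $v$ be a smooth curve from $J$ to a Euclidean space, with $\int|v|^2=1$. Put $I(v)=\int|v'|^2$, and let $S(v)$ be the Shannon entropy of the eigenvalues of the matrix $\int vv^{\mathsf T}$. Define
$$\mathcal E(s)=\inf\{I(v):\ |v|\equiv1,\ S(v)\ge s\},$$
the infimum being over all finite dimensions. Thus $\mathcal E(s)=0$ for $s\le0$.

**Lemma 5** (i) $\mathcal E$ is finite and convex, and is positive for $s>0$. Moreover
$$\mathcal E(s)\sim\frac{\pi^2s}{\log(1/s)}\quad(s\downarrow0),\qquad\mathcal E(s)\sim\frac{2\pi}e\,e^{2s}\quad(s\to\infty).$$

Now let $d\to\infty$, $s\to s_\infty\in[0,\infty]$, $\Lambda=d\mathcal E(s)\to\infty$ and $N=e^{ds}$. Fix $\eta>0$.

(ii) The 1-Lipschitz functions of mean zero on $J^d$ have an $L^2$ net of radius $(1+\eta)\Lambda^{-1/2}$ and log cardinality $o(N)$.

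(iii) There are curves $v$ with $|v|\equiv1$ and $dI(v)\le(1+\eta)\Lambda$ for which $v^{\otimes d}$ is $(\Lambda,K)$-regular with $K$ bounded, and orthogonal projections $\Pi$, such that
$$\int|\Pi v^{\otimes d}|^2\to1,\qquad\sup_{\|\varphi\|\le1}\Big|\int\varphi\,\Pi v^{\otimes d}\Big|^2=o(1/N).$$

Given $(n,d,c)$, let $\Lambda$ be the unique positive solution of
$$\Lambda=d\,\mathcal E\big(d^{-1}\log(nc^2/\Lambda)\big),\tag{4.1}$$
and put $N=nc^2/\Lambda$ and $s=d^{-1}\log N$. Assume that $d\to\infty$, $\Lambda\to\infty$ and $c^2/\Lambda\to0$. Then $N\le n$ eventually, so Lemma 5(i) forces $d=n^{o(1)}$ and $n'\sim n$. Passing to subsequences, we may suppose that $s$ converges in $[0,\infty]$.

**Upper bound.** By Lemma 5(ii), each $f$ is within $(1+\eta)c\Lambda^{-1/2}$ of a member of a net of log cardinality $o(nc^2/\Lambda)$. Clip that member to $[1-\eta,1+\eta]$ and call the result $g$. Then
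$$D\Big(f\,\Big\|\,g\Big/\!\int g\Big)\le\int\{f\log(f/g)-f+g\}.$$
Where $|f-1|\le\eta$, clipping has not increased the error, and the integrand is at most $(f-g)^2/(2-2\eta)$. Elsewhere it is at most $4(f-1)^2/(1-\eta)$.

The second region is empty when $|f-1|\le\varrho\le\eta$. In general, concentration on the cube bounds the volume of $\{|f-1|>t\}$ by $2e^{-\pi t^2/c^2}$ (Ledoux, 2001). So the second region contributes at most $Cc^2e^{-\pi\eta^2/(2c^2)}$, which is $o(c^2/\Lambda)$ if $c^2\log\Lambda\to0$. Since $\eta$ is arbitrary, (3.1) gives the upper bound $(1+o(1))c^2/(2\Lambda)$, for $R^\varrho$ if $\varrho\to0$ and for $R$ if $c^2\log\Lambda\to0$.

**Lower bound.** As in Pinsker (1980), a Gaussian prior turns out to be sharp. Fix $\eta$ and $M$, take $v$ and $\Pi$ from Lemma 5(iii), and put
$$\Phi=a^{\otimes18}\otimes v^{\otimes d},\qquad\Psi=a^{\otimes18}\otimes\Pi v^{\otimes d}.$$
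The factor $a^{\otimes18}$ makes overlapping windows nearly orthogonal, at a negligible cost in gradient.

Use the sign sources (2.2) with $L=(1+2\eta)\sqrt\Lambda$ and $\delta=c/((1+3\eta)\sqrt\Lambda)$. They eventually belong to $\mathcal M_d(c)$, and $|f_\theta-1|\le\delta M\to0$. For uniform $x$, the point $y$ of step 3 has density at most 4. Also $\sum_i|\partial_i\Phi(y)|^2=72\pi^2+\sum_i|v'(y_i)|^2$, with summands at most $K\Lambda/d$. Hoeffding's inequality and Lemma 1(ii) give
$$\int P\{G_\theta(y)\ne[p_\theta(y)]_M\}\,dx\le Ce^{-\kappa d}.\tag{4.2}$$

Now let $U_t$ be the point $y$ belonging to the window $X_{t-d+1}^t$. Put
$$\xi_t=\operatorname{sgn}(X_{t-d+1}X_t)\Psi(U_t),\qquad T=\sum_{t=d}^n\xi_t.$$
Then $|\xi_t|\le1$ and
$$\mu_\theta:=E(\xi_t|\theta)=\delta\int|\chi(x_1)\chi(x_d)|\,G_\theta(y)\Psi(y)\,dx.$$
Let $\pi_M$ be the standard normal probability of $[-M,M]$. Gaussian integration by parts gives $E\{[p_\theta(y)]_M\langle\theta,\Psi(y)\rangle\}=\pi_M|\Psi(y)|^2$. By (4.2) and Lemma 5(iii),
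$$E\langle\theta,T\rangle=n'\delta\{(1-\eta)^2\pi_M+o(1)\}.\tag{4.3}$$

We claim that $E|T|^2\le n'(1+o(1))$, and treat long and short lags separately.

Apply Lemma 5(iii) once for each coordinate of the unit vector $a^{\otimes18}$, and sum. This gives $|\mu_\theta|^2=o(\delta^2/N)=o(1/n)$ uniformly in $\theta$. For $l\ge d$, Lemma 2 applied coordinatewise gives
$$|E(\langle\xi_t,\xi_{t+l}\rangle|\theta)|\le|\mu_\theta|^2+2^{1-l/d}.$$
So the lags $l>d^2$ contribute $o(n)$ to $E|T|^2$.

For the short lags we show that $d+d^2$ consecutive symbols are almost uniform after averaging over $\theta$. These symbols contain $B=d^2+1$ windows, and their density given $\theta$ is the product of $f_\theta$ over the windows. Replace $G_\theta$ by $[p_\theta]_M$ one factor at a time. Each factor integrates to one in its first and in its last variable, so by (4.2) the averaged density changes by at most $CBe^{-\kappa d}$ in $L^1$. Call the new averaged density $\bar f$.

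For a fixed sequence $x$, the values $p_\theta(U_t)$ are Gaussian with covariance $\Gamma_{tt'}=\langle\Phi(U_t),\Phi(U_{t'})\rangle$. Put $\gamma=\sum_{t\ne t'}|\Gamma_{tt'}|$. If $\gamma<1$, the eigenvalues of $\Gamma$ lie in $[1-\gamma,1+\gamma]$. The $N(0,\Gamma)$ density is then at least $(1-\gamma)^B$ times that of independent $N(0,1-\gamma)$ variables. Under the latter law the factors are independent, nonnegative and of mean one. Hence $\bar f(x)\ge1-B\gamma$, which also holds trivially if $\gamma\ge1$.

Next, $|\Gamma_{tt'}|\le\langle a(U_t),a(U_{t'})\rangle^{18}$. This inner product is an average of $d$ cosines. Under Lebesgue measure all but the first and last are martingale differences, so $\int|\Gamma_{tt'}|\le Cd^{-9}$ by Azuma's inequality. Therefore
$$\int|\bar f-1|=2\int(1-\bar f)_+\le CB^3d^{-9}\le Cd^{-3}.$$
For $l\ge1$, the function $\langle\xi_t,\xi_{t+l}\rangle$ is odd in $x_{t+l}$ and so has Lebesgue integral zero. By stationarity, $|E\langle\xi_t,\xi_{t+l}\rangle|\le Cd^{-3}$ for $1\le l\le d^2$. This proves the claim.

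Inserting (4.3) in (3.2), and then letting $M\to\infty$ and $\eta\to0$, we obtain

**Theorem 2** Let $\Lambda$ solve (4.1), and suppose that $d\to\infty$, $\Lambda\to\infty$ and $c^2/\Lambda\to0$.

(a) If $\varrho\to0$ and $\varrho\sqrt\Lambda/c\to\infty$, then $R^\varrho(n,d,c)\sim c^2/(2\Lambda)$.

(b) If $c^2\log\Lambda\to0$, then for the full class $R(n,d,c)\sim c^2/(2\Lambda)$. $\square$

**Remark:** Suppose that $c$ is bounded, $|\log c|=o(\log n)$, $d\to\infty$ and $d=n^{o(1)}$. Solving (4.1) by Lemma 5(i) gives
$$\frac{c^2}{2\Lambda}\sim\begin{cases}\dfrac{e\,c^2}{4\pi d}\,(nc^2)^{-2/(d+2)},&d/\log n\to0,\\[2ex]\dfrac{c^2}{2d\,\mathcal E(s)},&(\log n)/d\to s\in(0,\infty),\\[2ex]\dfrac{c^2\log(d/\log n)}{2\pi^2\log n},&d/\log n\to\infty.\end{cases}$$
The first line confirms Yu's conjectured coding rate for nearly uniform sources of slowly growing order, with $e/(4\pi)$ in place of her $1/32$.

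We can now treat the threshold for $d<\log n$. In that range define $m=d\,n^{2/d}$, and suppose $d\to\infty$. For $n^{-1/4}\le\varepsilon\le1$ put $c(\varepsilon)=\varepsilon\{d\mathcal E(d^{-1}\log n\varepsilon^2)\}^{1/2}$. By Lemma 5(i), $c(\varepsilon)\asymp\varepsilon^{1+2/d}\sqrt m$. For this Lipschitz constant, (4.1) gives $c(\varepsilon)^2/\Lambda=\varepsilon^2$ and $\Lambda\ge d\mathcal E(1/2)\to\infty$.

If $c=o(\sqrt m)$, choose $\varepsilon\to0$ with $c\le c(\varepsilon)$. Then Lemma 5(ii), (3.4) and (3.1) give $R=O(\varepsilon)$. If instead $c\ge\kappa\sqrt m$, Theorem 2(a) gives $R\ge\varepsilon^2/3$ eventually, however slowly $\varepsilon\to0$, so $R$ does not tend to zero. Together with Theorem 1, applied along subsequences, this proves

**Corollary 1** Let $d\to\infty$, $d\le n/2$ and $c\ge c_0>0$. The classes $\mathcal M_d(c)$ admit universal coding if and only if $c^2=o(m)$. For fixed $c$, this holds if and only if $\log d=o(\log n)$. $\square$

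At the order considered by Yu, $m\sim\log n$, and the two theorems cover every power of $\log n$.

**Corollary 2** Let $d=\lceil\log n\rceil$ and $c=c_1(\log n)^\gamma$, with $c_1>0$ and $\gamma$ fixed. Then
$$\begin{aligned}R&\sim c_1^2(\log n)^{2\gamma-1}/(2\mathcal E(1))&&\text{if }\gamma<0,\\R&\asymp(\log n)^{\gamma-1/2}&&\text{if }0\le\gamma\le1/2,\\R&\sim(\gamma-1/2)\log\log n&&\text{if }1/2<\gamma\le1,\\R&\sim(\gamma/2)\log\log n&&\text{if }\gamma\ge1.\qquad\square\end{aligned}$$

## 5. Discussion

Yu's two classes correspond to $\gamma=0$ and $\gamma=5/2$. If an appropriate class is one that admits universal coding, then the Lipschitz constant may grow, but only as $o(\sqrt{\log n})$. The jump in the exponent at $\gamma=0$ bears out her concern that a minimax result can be dominated by atypical members of a class. For fixed $c$ the nearly uniform sources cost order $1/\log n$, while densities that almost vanish on part of the cube cost order $1/\sqrt{\log n}$.

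Lemma 2 addresses her question about dependence. Her hypercube perturbations are odd in each coordinate and are truncated at a level $a_0<1$. Their maximal correlation at lag $k$ is therefore at most $a_0^{\lceil k/(d-1)\rceil}$, whatever the Lipschitz constant. In particular their spectral densities are analytic in a strip whose width does not depend on $c$. The lemma is sharp, as $g=\varrho\operatorname{sgn}(x_1x_d)$ shows.

Three cases remain open here for the full class. When $d\ge\log n$ and $c_0\le c=O(\sqrt m)$, we have the order of $R$ but not its constant. When $d<\log n$ and $c\ge c_0$, we have the threshold but have not determined the rate. Finally, we have not described the transition in which $c\to0$ but $c^2\log\Lambda$ does not.

## Appendix

**Proof of Lemma 1:** Put $r=2M/L$ and $H_\theta(y)=\max\{|\nabla p_\theta(z)|:z\in J^d,\ |z-y|\le r\}$. The function $[p_\theta]_M$ is $L$-Lipschitz on the set $\{H_\theta\le L\}$. For points at distance at most $r$ this follows by integrating along the segment, and for other points from the bound $2M$ on its oscillation. Define
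$$G_\theta(y)=\Big[\min_{z:H_\theta(z)\le L}\{[p_\theta(z)]_M+L|y-z|\}\Big]_M,$$
with $\min\emptyset=\infty$. This is $L$-Lipschitz in $y$ and lower semicontinuous in $(\theta,y)$. It equals $[p_\theta(y)]_M$ when $H_\theta(y)\le L$.

Let $B^2=K(\Lambda/d+\Lambda^2/d^2)$. The Gaussian process $\partial_up_\theta(z)-\partial_up_\theta(y)$, indexed by $|u|=1$ and $|z-y|\le r$, has increments of standard deviation at most $B(|z-z'|+r|u-u'|)$. By the Sudakov-Fernique inequality its expected supremum is at most $2\sqrt2Br\sqrt d$. Hence
$$EH_\theta(y)\le\Big(\sum_i|\partial_i\Phi(y)|^2\Big)^{1/2}+\frac{6M}L\sqrt{K(\Lambda+\Lambda^2/d)}.$$
As a function of $\theta$, $H_\theta(y)$ is $\sqrt{K\Lambda/d}$-Lipschitz. Gaussian concentration gives
$$b(y)\le\exp\{-d\,(L-EH_\theta(y))_+^2/(2K\Lambda)\}.$$
In case (i), $EH_\theta(y)\le L/2$. In case (ii), $EH_\theta(y)\le(1+\eta+o(1))\sqrt\Lambda$. Both claims follow. $\square$

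**Proof of Lemma 2:** Let $D=d-1$. Consecutive blocks of length $D$ form a Markov chain with uniform stationary law. It suffices to show that its transition operator has norm at most $\varrho$ on functions of mean zero. We may assume $\varrho>0$.

The next block arises from $z\in J^D$ by overwriting $z_1,\dots,z_D$ in turn. The new $z_i$ has density $1+g(z_i,\dots,z_D,z_1,\dots,z_{i-1},\cdot)$. So the operator is $(E_1+R_1)\cdots(E_D+R_D)$, where $E_i$ averages over $z_i$ and $R_i$ is the term containing $g$. The hypotheses give $E_iR_i=R_iE_i=0$ and $\|R_i\|\le\varrho$.

Let $\varphi_D$ have mean zero. Put $r_i=R_i\varphi_i$ and $\varphi_{i-1}=E_i\varphi_i+r_i$. Then
$$\|\varphi_i\|^2-\|\varphi_{i-1}\|^2=\|\varphi_i-E_i\varphi_i\|^2-\|r_i\|^2\ge(\varrho^{-2}-1)\|r_i\|^2.$$
Also $\varphi_0=\sum_iE_1\cdots E_{i-1}r_i$. These terms are orthogonal, because $E_i$ annihilates the $i$th and fixes all later ones. Thus $\|\varphi_0\|^2\le\sum_i\|r_i\|^2$. Summing the display gives $(\varrho^{-2}-1)\|\varphi_0\|^2\le\|\varphi_D\|^2-\|\varphi_0\|^2$, that is, $\|\varphi_0\|\le\varrho\|\varphi_D\|$. $\square$

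**Proof of Lemma 3:** Let $e_0=1$ and $e_k(z)=\sqrt2\cos\pi k(z+\frac12)$. In the product basis, the coefficients of $u$ satisfy $\sum_k\lambda_ku_k^2\le1$, where $\lambda_k=\pi^2|k|^2$. Dropping the terms with $\lambda_k\ge\Lambda$ costs at most $\Lambda^{-1/2}$. The remainder lies in an ellipsoid with semiaxes $\lambda_k^{-1/2}$. By comparison of volumes, it has a net of radius $\eta\Lambda^{-1/2}$ and log cardinality at most
$$\sum_{0<\lambda_k<\Lambda}\Big\{\log\frac3\eta+\frac12\log\frac\Lambda{\lambda_k}\Big\}.$$
Multiply each term by $e^{\beta(\Lambda-\lambda_k)}\ge1$, and use
$$\log(\Lambda/\lambda_k)\le\beta\Lambda+\log_+\{1/(\beta\max(k_1,1)^2)\}.$$
It remains to bound the mean of the last term under the weights $e^{-\beta\pi^2k_1^2}/Z(\beta)$. It vanishes if $\beta\ge1$. If $\beta<1$, its sum over $k_1$ is at most $C\beta^{-1/2}$, while $Z(\beta)\ge\kappa\beta^{-1/2}$. $\square$

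**Proof of Lemma 4:** The perturbation in (2.4) integrates to zero over each plateau. So $(Y_t)$ is a Markov source whose $d$-tuples have density $b=(1-\omega)f_0+\omega$ with respect to $\nu^d$, whatever $\theta$ is.

Since $|F'|\le3\alpha\sqrt F$, the derivative of $\log\{(1-\omega)F+\omega\}$ is at most $3\alpha/(2\sqrt\omega)$. One coordinate moves the argument of $F$ by at most $2/\sqrt d$. Hence the conditional density of $Y_t$ given its past lies in $[e^{-\gamma},e^\gamma]$, where
$$\gamma=3\alpha(d\omega)^{-1/2}\le C\Lambda^{1/4}d^{-1/2}.$$
Both choices below have $\Lambda\le9d$, so $\gamma\le1/2$ for large $n$. Let $t'<t$ and $x=ed/\log n$.

If $x$ exceeds a large constant $x_0$, take $\Lambda=k=\lceil8m\rceil$ and $\Phi=a^{\otimes k}$. By (2.3), each term $\cos2\pi(Y_{t-d+i}-Y_{t'-d+i})$ has conditional mean at most $2\gamma\le C\sqrt{k/d}$ in absolute value, given the $Y$'s before time $t-d+i$. Azuma's inequality gives
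$$E|\langle a(U_t),a(U_{t'})\rangle|^k\le(Ck/d)^{k/2}.$$
Since $k/d\le9e/(x\log x)$, we can fix $x_0$ so that $Ck/d\le x^{-1/2}$. The bound is then at most $x^{-2m}=n^{-2}$.

If $x\le x_0$, take $\Lambda=d\le Cm$ and $\Phi=v^{\otimes d}$, with $v(z)=\frac1{16}(\cos2\pi lz,\sin2\pi lz)_{1\le l\le256}$. It is regular with an absolute $K$, by (2.1). By (2.3), $\int\langle v(z),v(z')\rangle^2d\nu(z)=1/512$ for every $z'$. So each of the $d$ factors of $\langle\Phi(U_t),\Phi(U_{t'})\rangle$ has conditional absolute mean at most $2/\sqrt{512}<e^{-2}$. The expectation is at most $e^{-2d}\le n^{-2}$. $\square$

**Proof of Lemma 5:** (i) Let $H_0$ be the Neumann operator $-d^2/dz^2$ on $J$. The integral operator with kernel $\langle v(z),v(z')\rangle$ has the same nonzero eigenvalues as $\int vv^{\mathsf T}$. Thus it has trace one, von Neumann entropy $S(v)$ and mean $H_0$-energy $I(v)$. The Gibbs variational inequality gives
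$$S(v)\le\beta I(v)+\log Z(\beta)\qquad(\beta>0).\tag{A.1}$$
The curve $(\sqrt t\,v_1,\sqrt{1-t}\,v_2)$ corresponds to a convex combination of these operators. Since entropy is concave, $\mathcal E$ is convex. Positivity follows from (A.1) with $\beta$ large.

The asymptotic lower bounds follow from (A.1) and (3.3). Take $\beta\pi^2=\log(1/s)+\log\log(1/s)$ as $s\to0$, and $\beta=1/(2I(v))$ as $s\to\infty$. Two families of curves give finiteness and the matching upper bounds.

- For $t\to0$, let $v=(\cos\phi,\sin\phi)$ with $\phi(z)=\sqrt{2t}\sin\pi z$. Then $I(v)=\pi^2t$, and the eigenvalues are $t'=\int\sin^2\phi\sim t$ and $1-t'$. So $S(v)\sim t\log(1/t)$.
- For $\sigma\to\infty$, let $v=(\sqrt{\pi_k}\,e^{2\pi ikz})_{|k|\le\sigma^2}$, regarded as a real vector, with probabilities $\pi_k\propto e^{-k^2/(2\sigma^2)}$. The eigenvalues are the $\pi_k$. So $I(v)\sim4\pi^2\sigma^2$ and $S(v)=\frac12\log(2\pi e\sigma^2)+o(1)$.

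(iii) Let $(\pi_j)$ be the eigenvalues of $\int vv^{\mathsf T}$, and let $\Xi$ be the sum of $d$ independent copies of $\log(1/\pi_j)$, with $j$ drawn from $(\pi_j)$. Let $\Pi$ be the spectral projection of $(\int vv^{\mathsf T})^{\otimes d}$ onto eigenvalues at most $1/N'$. Then $\int|\Pi v^{\otimes d}|^2=P(\Xi\ge\log N')$, and the supremum in the statement is at most $1/N'$. So it suffices to arrange that $\Xi-ds\to\infty$ in probability.

If $s_\infty=0$, use the first family with $\pi^2t=(1+\eta)\mathcal E(s)$. Then $\Xi$ is at least $\log(1/t')$ times a binomial$(d,t')$ variable. As $dt\to\infty$, this product is $(1+\eta+o_P(1))ds$, and $ds\to\infty$.

If $s_\infty=\infty$, use the second family with $4\pi^2\sigma^2=(1+\eta/2)\mathcal E(s)$. Then $S(v)-s$ has a positive limit and the summands have bounded variance, so Chebyshev's inequality applies.

Otherwise, by continuity of $\mathcal E$, use a fixed curve with $S(v)>s_\infty$ and $I(v)<(1+\eta)\mathcal E(s_\infty)$. In all three cases regularity follows from (2.1).

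(ii) Put $\Lambda'=(1-\eta)\Lambda$ with $\eta$ small. It suffices to find a net of radius $(1+\eta)\Lambda'^{-1/2}$.

If $s_\infty=0$, apply Lemma 3 at $\Lambda'$ with $e^{-\beta\pi^2}=\mathcal E(s)/\pi^2$. Then $\beta\Lambda'=(1-\eta+o(1))ds$ and $d\log Z(\beta)=o(ds)$. If $s_\infty=\infty$, apply it with $\beta=d/(2\Lambda')$. By (3.3) and (i), the bound is $C_\eta d(\sqrt{1-\eta}+o(1))^dN$. Both bounds are $o(N)$.

Now let $0<s_\infty<\infty$. Let $1/\beta>0$ be a subgradient of $\mathcal E$ at $s_\infty$, and put $F_*=s_\infty-\beta\mathcal E(s_\infty)$. Then $S(v)-\beta I(v)\le F_*$ whenever $|v|\equiv1$. We replace this constraint by a potential, as in the density functional theory of Mermin (1965). We claim that for each $\delta>0$ there is a smooth $V$ with $\int V=0$ and
$$\log\operatorname{Tr}e^{-\beta(H_0+V)}\le F_*+\delta.\tag{A.2}$$

For $z\in\mathbb R^l$, let $h(z)$ be the supremum of $S(w)-\beta I(w)$ over curves with $\int|w|^2=1$ and $\int e_k|w|^2=z_k$ for $1\le k\le l$. This function is concave and, by (A.1), bounded above. It is finite near 0, as the scalar curves $(1+\sum z_ke_k)^{1/2}$ show. So $h(z)\le h(0)+\beta\sum b_kz_k$ for some $(b_k)$. With $V=\sum b_ke_k$, every normalized curve satisfies
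$$S(w)-\beta I(w)-\beta\int V|w|^2\le h(0).$$
Let $\psi_j,\mu_j$ be the eigenfunctions and eigenvalues of $H_0+V$. Take $w=(\sqrt{\pi_j}\psi_j)_{j\le r}$ with $\pi_j\propto e^{-\beta\mu_j}$, and let $r\to\infty$. This bounds the left side of (A.2) by $h(0)$.

To bound $h(0)$, we need only consider curves with $S(w)\ge\beta I(w)$, since a constant curve gives the value zero. By (A.1) at $\beta/2$, both $I(w)$ and $S(w)$ are then bounded in terms of $\beta$. So the derivative of $|w|^2$ is bounded in $L^2$. The cosine coefficients of $|w|^2$ of orders $1,\dots,l$ vanish, and Cauchy-Schwarz gives $|w|^2=1+O(l^{-1/2})$ uniformly.

Put $v=w/|w|$. Then $I(v)\le I(w)/\min|w|^2$. The ordered eigenvalues of $\int vv^{\mathsf T}$ are within a factor $1+O(l^{-1/2})$ of those of $\int ww^{\mathsf T}$, so $S(v)\ge S(w)-O(l^{-1/2})$. Hence $h(0)\le F_*+O(l^{-1/2})$, and (A.2) follows on taking $l$ large.

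Next let $B=e^{-\beta V/(2r)}e^{-\beta H_0/(2r)}$. The Feynman-Kac formula for the reflecting Brownian bridge and dominated convergence give $\operatorname{Tr}(B^*B)^r\to\operatorname{Tr}e^{-\beta(H_0+V)}$ as $r\to\infty$. Fix $r$ with $\log\operatorname{Tr}(B^*B)^r\le F_*+2\delta$.

On $J^d$, let $H_d$ be the Neumann operator $-\Delta$, and let $P$ be its spectral projection below $\Lambda'$. Put $V_d=\sum_iV(y_i)$ and $\Omega=\{V_d\le\delta d\}$. A 1-Lipschitz $u$ of mean zero has $\|u\|\le1$ and $|u|\le\sqrt d$. By Hoeffding's inequality,
$$\|u-1_\Omega Pu\|\le\Lambda'^{-1/2}+\sqrt d\,e^{-\kappa d}.$$
From the factorization
$$1_\Omega P=(1_\Omega e^{\beta V_d/(2r)})\,B^{\otimes d}\,(e^{\beta H_d/(2r)}P),$$
the sum of the $2r$th powers of the singular values of $1_\Omega P$ is at most $\exp\{\beta\delta d+\beta\Lambda'+d(F_*+2\delta)\}$. So the number $D$ of singular values exceeding $1/d$ satisfies
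$$d^{-1}\log D\le s_\infty-\eta\beta\mathcal E(s_\infty)+(\beta+2)\delta+o(1).$$
For small $\delta$ this gives $D\le Ne^{-\kappa d}$. The image of the unit ball under $1_\Omega P$ then has a net of radius $2/d$ and log cardinality at most $D\log(3d)=o(N)$. Since $\Lambda\asymp d$, the additional errors are $o(\Lambda^{-1/2})$. $\square$
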